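\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Approximation-Free Proof of Practical Fast Finite-Time Tracking by Composite-Learning Backstepping with Bounded Filter Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief gives an elementary proof of the fast finite-time (F-FnT) tracking theorem of Wang, Li and He for strict-feedback systems with nonlinearly periodic disturbances. First, an exact energy identity for the learning laws removes the neural network from the analysis, so that no ideal weights, Fourier truncation or Taylor remainder is needed. One linear differential inequality then gives the F-FnT estimates for all positive gains and every initial state, provided that the command-filter errors are bounded after some time. The original proof takes this premise from a citation. Next, under a regularity condition on the known functions, the premise is proved for any bounded set of initial states and sufficiently fast filters, and all closed-loop signals are shown to be bounded. Finally, an example with finite escape time shows that the theorem is false if it is read with fixed filters, unrestricted initial states and no such premise.
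\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ommand-filtered} adaptive backstepping is a standard approach to tracking for strict-feedback systems \cite{Dong}. Its finite-time versions add fractional powers to the feedback and guarantee arrival in a residual set \cite{Yu}; see \cite{Bingol} for a review of such guarantees and their relation to ultimate boundedness. Unknown dynamics are often handled by a neural network. Prediction errors may be fed into its weight updates \cite{Xu}, and a robust term may take over when the state leaves its working domain \cite{Wu}.

For periodic parameters that enter the dynamics nonlinearly, Chen \cite{Chen} placed a Fourier series at the input of the network. Wang, Li and He \cite{WLH} combined all these devices. Their Theorem 1 asserts global F-FnT boundedness of the closed loop and convergence of the tracking error to a small region in finite time. The related paper \cite{Wang} argues in the same way for plants without periodic parameters, and we know of no other proof of the theorem. Two features of that proof motivate this brief: i) it uses two approximation results and five imported lemmas to produce a negative fractional power of each term of the Lyapunov function; ii) it bounds the filter errors by quoting a differentiator estimate \cite{WS} for a given input signal, although the inputs here are generated by the loop under study.

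We keep the controller of \cite{WLH} unchanged and make three contributions. 1) Under the same filter premise, the F-FnT estimates are derived from one identity and three one-line inequalities. The idea is to measure the weights from zero, which makes the network cancel exactly, and to introduce the fractional power only once, at the end. 2) For sufficiently regular data and sufficiently fast filters, the premise is proved on any bounded set of initial states. The residual set does not depend on that set. 3) An example shows that, in general, no single tuning works for all initial states. The unconditional global reading of the theorem is therefore false.

Several ingredients are not new. Our Lyapunov function is that of \cite{WLH} with the ideal weights replaced by zero. The cancellation corresponds to the zero-weight case of the expansion in \cite{Chen}, and is an instance of the passivity of weight update laws \cite{Lewis}. Ortega \cite{Ortega} pointed out early on that boundedness results in neural control can be due to gain rather than to learning. Choosing filter constants one after another on a sublevel set is the method of dynamic surface control \cite{Swaroop}.

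Notation: $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $\lambda_{\min}$ is the least eigenvalue. We write $\sig(x)^m=|x|^m\operatorname{sgn}(x)$ and $\ln^+x=\ln\max\{1,x\}$.

\section{Problem Formulation and Lemmas}

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{plant}
\dot\eta_i=F_i(\bar\eta_i,p_i(t))+G_i(\bar\eta_i)\eta_{i+1},\qquad i=1,\dots,n,
\end{equation}
with $\bar\eta_i=[\eta_1,\dots,\eta_i]^T$, input $\eta_{n+1}=u$ and output $y=\eta_1$. The unknown $F_i$ are smooth, and the unknown vectors $p_i$ are continuous and periodic. The known $G_i$ are continuous, with $0<\underline G\le G_i\le\bar G$. The output is to follow a reference $y_d$. The first two assumptions are those of \cite{WLH}.

\begin{assumption}
$|F_i(\bar\eta_i,p_i(t))|\le\mu_i\bar F_i(\bar\eta_i,t)$, where $\bar F_i>0$ is smooth and known, and the constant $\mu_i\ge0$ is unknown.
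\end{assumption}

\begin{assumption}
$y_d$ is smooth, and $y_d$ and $\dot y_d$ are bounded.
\end{assumption}

\begin{assumption}
For $\bar\eta_i$ in any bounded set, (i) $\bar F_i$ is bounded uniformly in $t\ge0$; (ii) so are its first partial derivatives, and $G_i$ is Lipschitz.
\end{assumption}

\begin{remark}
Assumption 3 is not stated in \cite{WLH}, and we use it only for steps that are not carried out there. Part (i) serves to bound the control input, and Proposition 2 shows that it cannot be omitted. Part (ii) serves only to prove the filter premise. Both parts are automatic when $G_i$ is $C^1$ and $\bar F_i$ is independent of $t$ or periodic in $t$.
\end{remark}

Following \cite{Yu,WLH}, we call error variables F-FnT bounded if, from some time on, a positive definite quadratic form $V$ in them satisfies $\dot V\le-\vartheta_1V-\vartheta_2V^\theta+\vartheta_3$ with $\vartheta_j>0$ and $0<\theta<1$. We shall compute a residual set and a settling time directly.

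\subsection{Lemmas}

\begin{lemma}
For $x,y\in\mathbb R$, $v\ge0$, $\kappa,h>0$ and $m,\theta\in(0,1)$,
\[
\text{(i) } |x|\le x\tanh(x/\kappa)+\kappa,\qquad
\text{(ii) } (x-y)\sig(y)^m\le|x|^{1+m},\qquad
\text{(iii) } h^{1-\theta}v^\theta\le v+h .
\]
\end{lemma}

\begin{IEEEproof}
Inequality (i), a crude form of a bound in \cite{PI}, follows from $q(1-\tanh q)=2q/(\exp(2q)+1)\le1$ with $q=|x|/\kappa$. The left side of (ii) is positive only when $y$ lies between $0$ and $x$, and then $|y|,|x-y|\le|x|$. The left side of (iii) is at most $\max\{v,h\}$.
\end{IEEEproof}

The second lemma concerns the command filter. It is not needed for the F-FnT inequality itself.

\begin{lemma}
Let $a_1,a_2,b_1,b_2,\varepsilon>0$ and $m_1,m_2\in(0,1)$. On $[t_0,T)$, let $\alpha$ be continuous and let
\begin{equation}\label{filter}
\varepsilon^2\ddot x=-a_1(x-\alpha)-a_2\sig(x-\alpha)^{m_1}-b_1\varepsilon\dot x-b_2\sig(\varepsilon\dot x)^{m_2}.
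\end{equation}
Suppose that $|\alpha-\beta|\le D$, where $\beta$ is Lipschitz with $\varepsilon|\dot\beta|\le1$ a.e. Then $z=[x-\beta,\ \varepsilon\dot x]^T$ satisfies
\begin{equation}\label{iss}
\|z(t)\|\le C\bigl(1+D+\|z(t_0)\|\exp(-\omega(t-t_0)/\varepsilon)\bigr),
\end{equation}
where $C,\omega>0$ depend only on the $a_j,b_j,m_j$.
\end{lemma}

\begin{IEEEproof}
Write $\varepsilon\dot z=Az+g$ with the Hurwitz matrix $A=\left[\begin{smallmatrix}0&1\\-a_1&-b_1\end{smallmatrix}\right]$, and let $P>0$ solve $A^TP+PA=-I$. Since $m_1,m_2<1$,
\[
\|g\|\le1+a_1D+a_2(\|z\|+D)^{m_1}+b_2\|z\|^{m_2}\le\frac{\|z\|}{8\|P\|}+C_1(1+D).
\]
Hence $\varepsilon\frac{d}{dt}(z^TPz)\le-\frac12\|z\|^2+C_2(1+D)^2$ a.e., where $C_1,C_2$ depend only on the $a_j,b_j,m_j$. Integration gives \eqref{iss}.
\end{IEEEproof}

The estimator of \cite{WLH} is built as follows. Let $\rho_i(t)$ be a finite vector of Fourier basis functions and $H_i$ a vector of Gaussian basis functions. Given adjustable weights $\hat l_i$ and $\hat\Omega_i$, put
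\[
\hat p_i=\hat l_i^T\rho_i,\qquad
\hat H_i=H_i(\bar\eta_i,\hat p_i),\qquad
\hat H_i'=\frac{\partial H_i}{\partial p}(\bar\eta_i,\hat p_i),\qquad
\hat F_i=\hat\Omega_i^T\hat H_i .
\]
The switch $w_i(\bar\eta_i,\hat p_i)$ is a product of cutoff functions. We use only that it is locally Lipschitz, takes values in $[0,1]$, and vanishes outside a bounded box. As $p_i$ is bounded,
\begin{equation}\label{M}
M_i:=\sup_{\bar\eta_i,\hat p_i,t}\ w_i(\bar\eta_i,\hat p_i)\,|F_i(\bar\eta_i,p_i(t))|<\infty .
\end{equation}
This bound takes the place of all approximation theory.

\section{Main Results}

\subsection{The control law}

We restate \cite[(9)--(16)]{WLH} in compact notation. All scalar design parameters are positive, and $\Gamma_{\Omega_i},\Gamma_{l_i}$ are symmetric positive definite. The exponent $m$ and the filter exponents may be any numbers in $(0,1)$, which covers the ranges used in \cite{WLH}.

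Put $\eta_{1,c}=y_d$. For $2\le i\le n$, let $\eta_{i,c}$ be the output $x$ of a filter \eqref{filter} with input $\alpha_{i-1}$, time constant $\varepsilon_i$, and its own coefficients and exponents. Write $\eta_{i,d}=\dot\eta_{i,c}$. The tracking, compensated, prediction and filter errors are
\[
\xi_i=\eta_i-\eta_{i,c},\qquad
\sigma_i=\xi_i-\delta_i,\qquad
s_i=\eta_i-\hat\eta_i,\qquad
e_i=\eta_{i+1,c}-\alpha_i\ \ (i<n),\qquad e_n=0 .
\]
Terms containing $\xi_j,\sigma_j$ or $\delta_j$ with $j\in\{0,n+1\}$ are zero. The virtual controls, with $u=\alpha_n$, the compensator and the predictor are given by
\begin{align}
G_i\alpha_i&=-k_i\xi_i-G_{i-1}\xi_{i-1}+\eta_{i,d}-n_i\psi_i(\sigma_i)-U_i,\label{alpha}\\
\dot\delta_i&=-k_i\delta_i-G_{i-1}\delta_{i-1}+G_i\delta_{i+1}+G_ie_i-r_i\sig(\delta_i)^m,\label{delta}\\
\dot{\hat\eta}_i&=G_i\eta_{i+1}+\upsilon_{i1}s_i+\upsilon_{i2}\sig(s_i)^m+U_{ni}.\label{pred}
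\end{align}
Here
\[
\psi_i(\sigma)=\sig(\sigma)^{1+2m}\sqrt{\frac{|\sigma|^{2+2m}+\tau_{\sigma i}^2+\varepsilon_{\sigma i}^2}{(|\sigma|^{2+2m}+\tau_{\sigma i}^2)(|\sigma|^{2+2m}+\varepsilon_{\sigma i}^2)}}
\]
is $C^1$, has the sign of $\sigma$, and satisfies $|\psi_i(\sigma)|\le|\sigma|^m$. With $N_i=\frac12\|\rho_i\hat\Omega_i^T\hat H_i'\|_F^2+\frac12\|\hat H_i'\hat p_i\|^2$,
\begin{equation}\label{robust}
\begin{aligned}
U_i&=w_i(\hat F_i+N_i\sigma_i)+\hat\mu_iQ_i,\qquad
Q_i=(1-w_i)\bar F_i\tanh(\bar F_i\sigma_i/\kappa_i),\\
\dot{\hat\mu}_i&=\gamma_{i1}\sigma_iQ_i-\gamma_{i2}\hat\mu_i-\gamma_{i3}\sig(\hat\mu_i)^m .
\end{aligned}
\end{equation}
The quantities $U_{ni},Q_{ni},\hat\mu_{ni}$ are defined by the same formulas, with $s_i,\kappa_{ni},\gamma_{nij}$ in place of $\sigma_i,\kappa_i,\gamma_{ij}$. The composite learning laws are
\begin{equation}\label{learn}
\begin{aligned}
\dot{\hat\Omega}_i&=\Gamma_{\Omega_i}\bigl[w_i(\sigma_i+\gamma_{si}s_i)(\hat H_i-\hat H_i'\hat p_i)-\gamma_i\hat\Omega_i\bigr],\\
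\dot{\hat l}_i&=\Gamma_{l_i}\bigl[w_i(\sigma_i+\gamma_{si}s_i)\rho_i\hat\Omega_i^T\hat H_i'-\gamma_i\hat l_i\bigr].
\end{aligned}
\end{equation}
Substituting \eqref{alpha}--\eqref{pred} into \eqref{plant} gives the error equations
\begin{equation}\label{errors}
\begin{aligned}
\dot\sigma_i&=-k_i\sigma_i-G_{i-1}\sigma_{i-1}+G_i\sigma_{i+1}-n_i\psi_i(\sigma_i)+r_i\sig(\delta_i)^m+F_i-U_i,\\
\dot s_i&=-\upsilon_{i1}s_i-\upsilon_{i2}\sig(s_i)^m+F_i-U_{ni}.
\end{aligned}
\end{equation}
The closed loop has a continuous right-hand side. A \emph{solution} means any maximal solution, defined on $[0,T_{\max})$. Uniqueness is not needed.

\subsection{Stability analysis}

With $\tilde\mu_i=\mu_i-\hat\mu_i$ and $\tilde\mu_{ni}=\mu_i-\hat\mu_{ni}$, define
\begin{align*}
E_i&=\tfrac12\hat\Omega_i^T\Gamma_{\Omega_i}^{-1}\hat\Omega_i+\tfrac12\tr(\hat l_i^T\Gamma_{l_i}^{-1}\hat l_i),\\
V&=\sum_{i=1}^n\Bigl[E_i+\frac{\delta_i^2}{2}+\frac12\Bigl(\sigma_i^2+\frac{\tilde\mu_i^2}{\gamma_{i1}}\Bigr)+\frac{\gamma_{si}}{2}\Bigl(s_i^2+\frac{\tilde\mu_{ni}^2}{\gamma_{ni1}}\Bigr)\Bigr].
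\end{align*}

\begin{theorem}
Consider the closed loop \eqref{plant}, \eqref{filter}, \eqref{alpha}--\eqref{learn} under Assumptions 1 and 2. There are constants $\vartheta,B,c>0$, given in \eqref{const} and independent of the initial state and of $\varepsilon_2,\dots,\varepsilon_n$, with the following properties.

(a) Let a solution, starting from any initial state, satisfy the filter premise
\begin{equation}\label{premise}
\|e(t)\|\le\bar e\quad\text{on }[t_1,T_{\max})\quad\text{for some }t_1<T_{\max}.
\end{equation}
Put $h=(B+c\bar e^2)/\vartheta$ and $\theta=(1+m)/2$. Then $T_{\max}=\infty$, and
\begin{gather}
\dot V\le-\tfrac12\vartheta V-\tfrac12\vartheta h^{1-\theta}V^\theta+\tfrac32\vartheta h\qquad\text{for }t\ge t_1,\label{ffnt}\\
V\le2h,\quad|\xi_i|\le\sqrt{8h}\qquad\text{for }t\ge T_s:=t_1+\vartheta^{-1}\ln^+\bigl(V(t_1)/h\bigr).\label{settle}
\end{gather}
For given $\bar e$, the gains can be chosen to make $h$ arbitrarily small. Under Assumption 3(i), all closed-loop signals, including $u$, are bounded and enter in finite time a ball that does not depend on the initial state.

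(b) Let Assumption 3 hold. There is $\bar e$, depending only on $n$, $\sup|\dot y_d|/\underline G$ and the filter coefficients and exponents, such that the following holds. Fix any gains, any bounded set $K$ of closed-loop initial states, and any $t_1>0$. If $\varepsilon_2,\dots,\varepsilon_n$ are taken sufficiently small, in this order, then every solution starting in $K$ satisfies \eqref{premise}, and hence all conclusions of (a).
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: A linear differential inequality.} Since $\tr(\hat l_i^T\rho_i\hat\Omega_i^T\hat H_i')=\hat\Omega_i^T\hat H_i'\hat p_i$, the two terms of \eqref{learn} containing $\hat H_i'$ cancel in $\dot E_i$. This leaves the identity
\begin{equation}\label{identity}
\dot E_i=w_i(\sigma_i+\gamma_{si}s_i)\hat F_i-\gamma_i\bigl(\|\hat\Omega_i\|^2+\|\hat l_i\|_F^2\bigr).
\end{equation}

Split $F_i=w_iF_i+(1-w_i)F_i$. By \eqref{M}, Assumption 1 and Lemma 1(i),
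\[
\sigma_iF_i\le M_i|\sigma_i|+\mu_i\sigma_iQ_i+\mu_i\kappa_i .
\]
Now use \eqref{robust}, $N_i\ge0$, $2\tilde\mu_i\hat\mu_i\le\mu_i^2-\tilde\mu_i^2$ and Lemma 1(ii). The terms in $Q_i$ cancel, and
\begin{equation}\label{channel}
\sigma_i(F_i-U_i)+\frac{d}{dt}\frac{\tilde\mu_i^2}{2\gamma_{i1}}
\le-w_i\sigma_i\hat F_i+M_i|\sigma_i|-\gamma_{i2}\frac{\tilde\mu_i^2}{2\gamma_{i1}}+\Delta_i,
\end{equation}
where $\Delta_i=\mu_i\kappa_i+(\frac12\gamma_{i2}\mu_i^2+\gamma_{i3}\mu_i^{1+m})/\gamma_{i1}$. The same inequality holds for $s_i,U_{ni},\tilde\mu_{ni}$, with the parameters $\kappa_{ni},\gamma_{nij}$ and the corresponding constant $\Delta_{ni}$.

Differentiate $V$ along \eqref{delta} and \eqref{errors}. The network output $\hat F_i$ cancels between \eqref{identity} and the two copies of \eqref{channel}. The couplings between neighboring stages telescope. The terms with $n_i$ and $\upsilon_{i2}$ are nonpositive and are dropped. The terms with $r_i$ add up to $r_i(\sigma_i-\delta_i)\sig(\delta_i)^m\le r_i|\sigma_i|^{1+m}$, by Lemma 1(ii). The leakage terms and half of each of $-k_i\sigma_i^2$, $-k_i\delta_i^2$, $-\gamma_{si}\upsilon_{i1}s_i^2$ sum to at most $-\vartheta V$, with $\vartheta$ as in \eqref{const} below. Therefore
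\begin{align*}
\dot V\le-\vartheta V+\sum_{i=1}^n\Bigl[&\Delta_i+\gamma_{si}\Delta_{ni}
+\bigl(M_i|\sigma_i|+r_i|\sigma_i|^{1+m}-\tfrac12k_i\sigma_i^2\bigr)\\
&+\gamma_{si}\bigl(M_i|s_i|-\tfrac12\upsilon_{i1}s_i^2\bigr)
+\bigl(G_i\delta_ie_i-\tfrac12k_i\delta_i^2\bigr)\Bigr].
\end{align*}
Let $\Phi_i=\max_{x\ge0}(M_ix+r_ix^{1+m}-\frac12k_ix^2)$, which is positive and finite because $m<1$. Maximizing each parenthesis gives, along every solution,
\begin{equation}\label{linear}
\dot V\le-\vartheta V+B+\sum_{i=1}^n\bigl(G_i\delta_ie_i-\tfrac12k_i\delta_i^2\bigr)\le-\vartheta V+B+c\|e\|^2,
\end{equation}
where
\begin{equation}\label{const}
\begin{gathered}
\vartheta=\min_i\bigl\{k_i,\ \upsilon_{i1},\ \gamma_{i2},\ \gamma_{ni2},\ 2\gamma_i\lambda_{\min}(\Gamma_{\Omega_i}),\ 2\gamma_i\lambda_{\min}(\Gamma_{l_i})\bigr\},\\
B=\sum_{i=1}^n\Bigl(\Delta_i+\gamma_{si}\Delta_{ni}+\Phi_i+\frac{\gamma_{si}M_i^2}{2\upsilon_{i1}}\Bigr),\qquad
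c=\frac{\bar G^2}{2\min_ik_i}.
\end{gathered}
\end{equation}

\emph{Step 2: The F-FnT estimates.} By \eqref{premise} and \eqref{linear}, $\dot V\le-\vartheta(V-h)$ on $[t_1,T_{\max})$. Lemma 1(iii) turns this into \eqref{ffnt}. Integration gives $V(t)\le h+V(t_1)\exp(-\vartheta(t-t_1))$. Since $|\xi_i|\le|\sigma_i|+|\delta_i|\le2\sqrt V$, \eqref{settle} follows for as long as the solution exists.

Let $k_i,\upsilon_{i1},\gamma_{i1},\gamma_{ni1}\to\infty$ and $\kappa_i,\kappa_{ni}\to0$, with the other parameters fixed. Then $c$ and every term of $B$ tend to zero, while $\vartheta$ stays bounded away from zero. Hence $h\to0$.

\emph{Step 3: The remaining signals.} Suppose that $V\le R$ on $[0,T)$, and that either $T<\infty$ or Assumption 3(i) holds. Then all $\sigma_i,\delta_i,\xi_i,s_i$ and all adaptive parameters are bounded. So are $\eta_1=\xi_1+y_d$ and $\eta_{1,d}=\dot y_d$.

If $\bar\eta_i$ and $\eta_{i,d}$ are bounded, then $\alpha_i$ is bounded by \eqref{alpha}. For $i<n$, Lemma 2 with $\beta=0$ and $D=\sup|\alpha_i|$ then bounds $\eta_{i+1,c}$ and $\varepsilon_{i+1}\eta_{i+1,d}$. Thus $e_i$ and $\eta_{i+1}=\xi_{i+1}+\eta_{i+1,c}$ are bounded too. By induction, all signals are bounded on $[0,T)$, including $u=\alpha_n$ and $\hat\eta_i=\eta_i-s_i$.

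In (a), $V$ is bounded on $[0,t_1]$ by continuity and on $[t_1,T_{\max})$ by Step 2. A finite $T_{\max}$ would therefore give a bounded solution, which could be continued. So $T_{\max}=\infty$, and under Assumption 3(i) all signals are bounded on $[0,\infty)$. To obtain a ball independent of the initial state, repeat the induction from time $T_s$ with $R=2h$, waiting at each stage until the last term in \eqref{iss} is below $1$. This proves (a).

\emph{Step 4: The filter premise.} Take all $\varepsilon_j\le1$. For $i<n$, put $\beta_1=\alpha_1-\dot y_d/G_1$ and $\beta_i=\alpha_i$ if $i\ge2$. Then $|\alpha_i-\beta_i|\le D:=\sup|\dot y_d|/\underline G$. Let $C,\omega$ be constants of Lemma 2 that serve for all the filters, and set $\bar e=n(D+C(2+D))$.

The formulas for $V$ and $\alpha_i$ do not contain the $\varepsilon_j$. Hence there is $Z$, independent of the $\varepsilon_j$, that bounds on $K$ the initial values of $V$ and of the vectors $[\eta_{i+1,c}-\beta_i,\ \varepsilon_{i+1}\eta_{i+1,d}]^T$. Put
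\[
R=1+\max\bigl\{Z,\ \bigl(B+c(\bar e+nCZ)^2\bigr)/\vartheta\bigr\}.
\]
For a solution starting in $K$, let $[0,T)$ be the largest interval on which $V<R$.

The constant in \eqref{iss} does not depend on $\varepsilon$. Thus, for the fixed plant and gains, Step 3 bounds $\bar\eta_{i+1}$, $e_1,\dots,e_i$ and $\eta_{1,d},\dots,\eta_{i,d}$ on $[0,T)$ in terms of $K,R,\varepsilon_2,\dots,\varepsilon_i$ alone. By \eqref{alpha}, $\beta_i$ is a locally Lipschitz function of
\[
\bar\eta_i,\ \xi_{i-1},\ \xi_i,\ \delta_i,\ \hat\Omega_i,\ \hat l_i,\ \hat\mu_i,\ \rho_i,\ \bar F_i,\quad\text{and, if }i\ge2,\ \eta_{i,d}.
\]
These arguments and their time derivatives are bounded in terms of the same data. This follows from \eqref{plant}, \eqref{filter}, \eqref{delta}, \eqref{robust}, \eqref{learn}, Assumption 3 and $\dot\xi_j=\dot\eta_j-\eta_{j,d}$. Hence $|\dot\beta_i|\le L_i$ a.e. on $[0,T)$, where $L_i>0$ does not depend on the solution or on $\varepsilon_{i+1},\dots,\varepsilon_n$.

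For $i=1,\dots,n-1$ in turn, take any $\varepsilon_{i+1}\le\min\{1,1/L_i\}$ with $Z\exp(-\omega t_1/\varepsilon_{i+1})\le1$. Lemma 2 gives
\begin{equation}\label{ebound}
|e_i(t)|\le D+C\bigl(1+D+Z\exp(-\omega t/\varepsilon_{i+1})\bigr)\qquad\text{on }[0,T).
\end{equation}
So $\|e\|\le\bar e+nCZ$, and \eqref{linear} gives $V\le R-1$ on $[0,T)$. Thus $V$ never reaches $R$, and $T=T_{\max}$. By Step 3, $T_{\max}=\infty$. Finally, \eqref{ebound} gives $\|e(t)\|\le\bar e$ for $t\ge t_1$. This proves (b).
\end{IEEEproof}

\begin{remark}
Steps 1 and 2, with Lemma 1, replace the whole argument of \cite{WLH}, including its five lemmas and both approximation results. That argument uses \eqref{premise} with $\bar e$ of the order of a power of the filter constants. It also needs $k_j>1/2$ for $j<n$, $\upsilon_{i1}>1$ and $n_i>r_i/(1+m)$ to make its decay rates positive. None of these gain conditions is needed here. Lemma 2 and Steps 3 and 4 supply what that argument leaves out.
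\end{remark}

\begin{remark}
The tuning is not circular. The filter coefficients fix $\bar e$, the gains then fix the accuracy $\sqrt{8h}$, and only the $\varepsilon_i$ depend on $K$. The set $K$ need not lie in the working domain of the network. For $n=1$ there is no filter, so \eqref{premise} holds for every initial state.
\end{remark}

\begin{remark}
Our constants contain $M_i$ where those of \cite{WLH} contain norms of ideal weights $\Omega_i,l_i$. The errors $\Omega_i-\hat\Omega_i$ and $l_i-\hat l_i$ differ from $-\hat\Omega_i$ and $-\hat l_i$ by constants, so they too lie in a fixed ball after $T_s$. The theorem does not assert that the network identifies $F_i$.
\end{remark}

\section{Counterexamples}

Neither \eqref{premise} nor Assumption 3(i) can be deleted from Theorem 1(a). The first example also shows that the $\varepsilon_i$ in (b) must be allowed to depend on $K$.

\begin{proposition}
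Consider
\[
\dot\eta_1=(1+\sin^2t)\,\eta_1^3+\eta_2,\qquad\dot\eta_2=u,\qquad y_d=0,
\]
with $\bar F_1=(1+\eta_1^2)^{3/2}$ and $\bar F_2=1$, so that Assumptions 1--3 hold. Fix any design parameters, including $\varepsilon_2$. Start from $\eta_1=\hat\eta_1=x_0$ and $\eta_{2,c}=\alpha_1(0)$, with all other states zero. If $x_0$ is large enough, then $T_{\max}\le x_0^{-2}$.
\end{proposition}

\begin{IEEEproof}
Put $x=\eta_1$, $W=V-\frac12\delta_1^2$ and $Y=W+(1+\eta_{2,c}^2+\eta_{2,d}^2)^{1/2}\ge1$. Take $x_0\ge1$ so large that $w_1=0$ for $x\ge x_0$. The estimates below hold whenever $x\ge x_0$, with constants $C$ independent of $x_0$.

By the first inequality in \eqref{linear}, together with \eqref{delta} and $\delta_1=x-\sigma_1$,
\[
\dot W\le B+k_1\delta_1^2-\delta_1\delta_2+r_1|\delta_1|^{1+m}\le C(x^2+Y).
\]
By \eqref{alpha}, $|\alpha_1|\le k_1x+n_1|\sigma_1|^m+|\hat\mu_1|\bar F_1\le Cx^3\sqrt Y$. By \eqref{filter}, $|\dot\eta_{2,c}|+|\dot\eta_{2,d}|\le C(Y+|\alpha_1|)$. Also $|\eta_2|=|\sigma_2+\delta_2+\eta_{2,c}|\le CY$. Hence
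\[
\dot Y\le C\bigl(Y+x^3\sqrt Y\bigr),\qquad\dot x\ge x^3-CY .
\]
On the closed set $S=\{x\ge x_0,\ Y\le x^{5/2}\}$, for large $x_0$, it follows that
\[
\dot x\ge\tfrac12x^3,\qquad\frac{d}{dt}\bigl(x^{5/2}-Y\bigr)\ge\tfrac54x^{9/2}-2Cx^{17/4}>0 .
\]
So no solution leaves $S$. Ours starts in $S$ for large $x_0$, because $Y(0)=O(x_0^2)$. Thus $\frac{d}{dt}x^{-2}\le-1$ on $[0,T_{\max})$, which forces $T_{\max}\le x_0^{-2}$.
\end{IEEEproof}

\begin{proposition}
Under Assumptions 1 and 2 alone, $u$ may be unbounded even when $n=1$.
\end{proposition}

\begin{IEEEproof}
Take $\dot\eta_1=u$, $\bar F_1=\bar F_1(t)\ge1$, and a constant $y_d$ such that $w_1=0$ for $|\eta_1-y_d|\le1$. Start with $\delta_1=0$, $\sigma_1>0$, $\hat\mu_1>0$ and $\sigma_1^2+\hat\mu_1^2/\gamma_{11}<1$. Then $\delta_1\equiv0$, and this sum is nonincreasing while $w_1=0$, so $w_1\equiv0$. The error $\sigma_1$ stays positive because $\dot\sigma_1=O(\sigma_1)$ on bounded time intervals. So does $\hat\mu_1$, whose derivative is positive at $\hat\mu_1=0$. Therefore
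\[
|u|\ge\hat\mu_1\bar F_1\tanh(\bar F_1\sigma_1/\kappa_1).
\]
Begin with $\bar F_1\equiv1$ and add disjoint smooth peaks at $t=j$, for $j=1,2,\dots$ in turn. Choose the height so that the right side would exceed $j$ even with $\sigma_1(j)$ and $\hat\mu_1(j)$ halved. For that height, $\dot\sigma_1$ and $\dot{\hat\mu}_1$ are bounded independently of the width. A narrow enough peak therefore changes $\sigma_1(j)$ and $\hat\mu_1(j)$ by less than half. Then $|u(j)|\ge j$ for all $j$.
\end{IEEEproof}

\section{Conclusion}

When the filter errors are bounded, the F-FnT estimates for the controller of \cite{WLH} follow, for every initial state, from an energy identity and one linear differential inequality. No approximation property of the network is used. Under Assumption 3, sufficiently fast filters guarantee this premise, and the boundedness of all signals, on any bounded set of initial states. With fixed filters and unrestricted initial states, solutions can escape in finite time.

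\begin{thebibliography}{99}

\bibitem{Dong}
W.~Dong, J.~A. Farrell, M.~M. Polycarpou, V.~Djapic, and M.~Sharma, ``Command filtered adaptive backstepping,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~20, no.~3, pp.~566--580, 2012.

\bibitem{Yu}
J.~Yu, P.~Shi, and L.~Zhao, ``Finite-time command filtered backstepping control for a class of nonlinear systems,'' \emph{Automatica}, vol.~92, pp.~173--180, 2018.

\bibitem{Bingol}
\"O.~Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964, 2026.

\bibitem{Xu}
B.~Xu, Z.~Shi, C.~Yang, and F.~Sun, ``Composite neural dynamic surface control of a class of uncertain nonlinear systems in strict-feedback form,'' \emph{IEEE Trans. Cybern.}, vol.~44, no.~12, pp.~2626--2634, 2014.

\bibitem{Wu}
J.~Wu, W.~Chen, D.~Zhao, and J.~Li, ``Globally stable direct adaptive backstepping NN control for uncertain nonlinear strict-feedback systems,'' \emph{Neurocomputing}, vol.~122, pp.~134--147, 2013.

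\bibitem{Chen}
W.~Chen, ``Adaptive backstepping dynamic surface control for systems with periodic disturbances using neural networks,'' \emph{IET Control Theory Appl.}, vol.~3, no.~10, pp.~1383--1394, 2009.

\bibitem{WLH}
X.~Wang, Z.~Li, and Z.~He, ``Globally composite-learning-based intelligent fast finite-time control for uncertain strict-feedback systems with nonlinearly periodic disturbances,'' arXiv:2304.07497, 2023.

\bibitem{Wang}
X.~Wang, ``Globally intelligent adaptive finite-/fixed-time tracking control for strict-feedback nonlinear systems via composite learning approaches,'' arXiv:2303.15942, 2023.

\bibitem{WS}
X.~Wang and B.~Shirinzadeh, ``Rapid-convergent nonlinear differentiator,'' \emph{Mech. Syst. Signal Process.}, vol.~28, pp.~414--431, 2012.

\bibitem{Lewis}
F.~L. Lewis, A.~Ye\c{s}ildirek, and K.~Liu, ``Multilayer neural-net robot controller with guaranteed tracking performance,'' \emph{IEEE Trans. Neural Netw.}, vol.~7, no.~2, pp.~388--399, 1996.

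\bibitem{Ortega}
R.~Ortega, ``Some remarks on adaptive neuro-fuzzy systems,'' \emph{Int. J. Adapt. Control Signal Process.}, vol.~10, pp.~79--83, 1996.

\bibitem{Swaroop}
D.~Swaroop, J.~K. Hedrick, P.~P. Yip, and J.~C. Gerdes, ``Dynamic surface control for a class of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~10, pp.~1893--1899, 2000.

\bibitem{PI}
M.~M. Polycarpou and P.~A. Ioannou, ``A robust adaptive nonlinear control design,'' \emph{Automatica}, vol.~32, no.~3, pp.~423--427, 1996.

\end{thebibliography}

\end{document}
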